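\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{xspace}

\newcommand{\OPT}{\ensuremath{\operatorname{\textsc{Opt}}}\xspace}
\newcommand{\MTF}{\ensuremath{\operatorname{\textsc{Mtf}}}\xspace}
\newcommand{\spn}{\mathit{span}}
\newcommand{\util}{\mathit{util}}

\begin{document}

\title{Renting Servers with Move To Front: \\ Two Bins at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
In the server renting problem, jobs arrive and depart online and must be placed on servers of equal capacity. The cost is the total time for which servers are rented. Kamali and L\'opez-Ortiz proved that the Move To Front algorithm is $(6\mu+7)$-competitive, where $\mu$ is the ratio between the longest and the shortest job length. We prove this theorem in a few lines, with the smaller ratio $2\mu+3$. The proof rests on one observation: any two servers rented at the same time have recently held jobs whose total size exceeds the capacity. It needs no decomposition of time, and it charges no job to a server other than its own. With a separate, longer count, we also obtain the ratio $\max\{2\mu+1,\,6-3/\mu\}$. This improves the known bound of $2\mu+2$, and it gives the conjectured bound of $2\mu+1$ when $\mu=1$ or $\mu\geq 3/2$.
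\end{abstract}

\section{Introduction}

In online bin packing, items are revealed one by one and must be placed into bins of capacity 1. An \emph{Any Fit} algorithm opens a bin only for an item that fits in no open bin. The textbook analysis of these algorithms is very short: any two bins together hold more than 1, so all bins but one are more than half full (see, e.g., \cite[Chapter~9]{Vaz}).

In the cloud, the items are jobs and the bins are rented servers. Jobs eventually depart, and a server is paid for until its last job is gone. Departures can leave many bins almost empty, so the textbook argument seems to be lost. We show that, for Move To Front, it applies again once we count the items that departed recently.

\begin{definition}
An input to the \emph{server renting problem} is a finite sequence $\sigma$ of items in order of arrival. An item $x$ has a size $s(x)\in(0,1]$ and is \emph{active} during an interval $[a(x),d(x))$. Time is scaled so that every \emph{length} $\ell(x)=d(x)-a(x)$ lies in $[1,\mu]$. At time $a(x)$, and without knowing $d(x)$, an online algorithm irrevocably places $x$ in a bin. The active items in a bin must have total size at most 1. A bin is \emph{open} from its first placement until it becomes empty, when it is released for good. The cost is the sum, over all bins, of the time they are open.
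\end{definition}

We compare an algorithm with an optimal offline algorithm \OPT, and call it \emph{$c$-competitive} if its cost on every $\sigma$ is at most $c\cdot\OPT(\sigma)$ plus a constant. Our bounds hold without the constant.

\subsection{Previous Work and Contribution}

The problem is due to Li, Tang, and Cai \cite{LTC}, who proved a ratio of $2\mu+13$ for First Fit; this was later lowered to $\mu+3$ \cite{RTLC}. Kamali and L\'opez-Ortiz \cite{KL} gave a short proof that Next Fit is $(2\mu+1)$-competitive. They also introduced Move To Front (\MTF), the algorithm that they recommend. Their main technical result, and the subject of this paper, is that \MTF is $(6\mu+7)$-competitive \cite[Theorem~4]{KL}. Its proof cuts time into periods and each bin into a head, a body, and a tail. They conjectured that the bound can be lowered to $2\mu+1$.

Three later analyses are close to ours. Murhekar, Arbour, Mai, and Rao \cite{MAMR} showed that the ratio of \MTF lies between $2\mu$ and $2\mu+2$. They split the life of a bin into intervals in which it does or does not lead the list. An interval of the second kind is charged to the contents of the bin and to the item that it rejected. Li, Masoori, Narayanan, and Pankratov \cite{LMNP} proved a ratio of $3\mu+1$ for a class of algorithms that includes \MTF. They fix a time, sort the old and the new open bins separately, and sum a chain of inequalities with one rejected item for each link. Lee and Tang \cite{LT} proved a ratio of $2\mu+2$ for Round Robin Next Fit, and the argument they outline applies to \MTF as well. It uses intervals like those of \cite{MAMR}, duplicates the rejected items, and prolongs both originals and duplicates. All three papers also treat vector sizes, which we do not consider.

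Each of these proofs matches bins, or intervals of bins, with rejected items that lie in other bins. It must then control how often an item is used in each of its two roles. Our proof removes this step. We show that \emph{any two} open bins have recently held a total size of more than 1, so that all bins but one are paid for by their own items. This gives the ratio $2\mu+3$ for every $\mu\geq1$ (Theorem~\ref{th:main}), and hence the theorem of \cite{KL}. The tools around this observation are not new. Counting bins at a fixed time and prolonging items by $\mu$ appear in \cite{LiuT,LT}, a backward time window appears in \cite{LMNP}, and examining a move-to-front list one pair at a time is standard for list update \cite{BM}.

The ratio in Theorem~\ref{th:main} exceeds that of \cite{MAMR} by 1. A longer count gives the ratio $\max\{2\mu+1,\,6-3/\mu\}$ (Theorem~\ref{th:fine}), which to our knowledge is the first bound below $2\mu+2$. It proves the conjecture of \cite{KL} for $\mu=1$ and for $\mu\geq3/2$, but not for the values in between.

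\section{Preliminaries}

This section fixes notation and recalls the usual lower bounds on the optimal cost. When events coincide, departures are handled first and arrivals follow in input order. The state \emph{at time $t$} is the state after all events at $t$.

Let $\spn(\sigma)$ be the total time during which some item is active, and let $\util(\sigma)=\sum_x s(x)\ell(x)$. Write $\OPT_t$ for the number of bins that \OPT has open at time $t$, so that $\OPT(\sigma)=\int\OPT_t\,dt$. This number is at least the total size of the active items, and it is at least 1 if there is an active item. Integrating these two facts gives the following.

\begin{proposition}[\cite{LTC,KL}]\label{pr:opt}
Every input $\sigma$ satisfies $\spn(\sigma)\leq\OPT(\sigma)$ and $\util(\sigma)\leq\OPT(\sigma)$.
\end{proposition}

\section{Move To Front Algorithm}

In this section, we recall the algorithm of \cite{KL} and give the short proof.

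\begin{quote}
\emph{Move To Front:} The open bins form a list. An arriving item goes to the first bin in the list that has room for it, or to a new bin if there is none. The bin that receives the item, new or not, takes the front position. Released bins are deleted from the list.
\end{quote}

The \emph{weight} $w_t(B)$ of a bin $B$ at time $t$ is the total size of the items that were in $B$ at some moment of $(t-\mu,t]$. In other words, an item $x$ adds $s(x)$ to the weight of its bin during $[a(x),d(x)+\mu)$.

\begin{example}
Let $\mu=2$, and let three items of sizes $0.9,\,0.1,\,0.1$ and lengths $1,\,2,\,2$ arrive at time 0. The first two fill a bin and the third opens another. At time $1.5$ each bin holds only $0.1$, but the two weights are $1$ and $0.1$.
\end{example}

\begin{theorem}\label{th:main}
For every $\mu\geq1$ and every input $\sigma$, we have $\MTF(\sigma)\leq(2\mu+3)\OPT(\sigma)$. In particular, Move To Front is $(6\mu+7)$-competitive.
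\end{theorem}

\begin{proof}
We use a single claim.

\medskip\noindent
\emph{Claim:} Any two bins $B\neq B'$ that are open at time $t$ satisfy $w_t(B)+w_t(B')>1$.
\medskip

By the claim, all open bins but one have weight more than $1/2$. So at most $1+2\sum_B w_t(B)$ bins are open at time $t$. We integrate over the times at which some item is active, and use $\ell(x)\geq1$ and Proposition~\ref{pr:opt}:
\begin{align*}
\MTF(\sigma) &\leq \spn(\sigma)+2\sum_x s(x)\,(\ell(x)+\mu)\\
&\leq \spn(\sigma)+2(\mu+1)\,\util(\sigma)\;\leq\;(2\mu+3)\OPT(\sigma).
\end{align*}

For the claim, say that $B'$ is ahead of $B$ in the list at time $t$. Take any item that is in $B$ at time $t$. It arrived after time $t-\mu$ and brought $B$ to the front. Since then $B'$ has passed $B$, which it can do only by receiving an item $y$ while it is behind $B$ or not yet open. In both cases $B$ was tried first, so $y$ and the items then in $B$ have total size more than 1. As $a(y)\in(t-\mu,t]$, the item $y$ counts in $w_t(B')$ and the others count in $w_t(B)$. \qed
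\end{proof}

Like the analysis in \cite{KL}, this proof also covers First Fit, which tries the bins in the order of their opening. Of two bins open at time $t$, the younger holds an item that arrived after $t-\mu$ and did not fit in the older, so the claim holds again.

\subsection{Improving the Competitive Ratio: Toward $2\mu+1$}

The proof of the theorem of \cite{KL} is complete, and the rest of this section concerns only the constant. To lower it, we do charge rejected items, as in \cite{MAMR,LMNP}. We then absorb the cost of the front bin by rounding to integers, a device that Masoori, Narayanan, and Pankratov \cite{MNP} used for Next Fit with $\mu=1$.

\begin{theorem}\label{th:fine}
For every $\mu\geq1$ and every input $\sigma$, we have
\[
\MTF(\sigma)\leq\max\{2\mu+1,\;6-3/\mu\}\cdot\OPT(\sigma).
\]
In particular, Move To Front is $(2\mu+1)$-competitive if $\mu=1$ or $\mu\geq3/2$.
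\end{theorem}

\begin{proof}
Fix a time $t$ at which some item is active, and let $B_1,\ldots,B_k$ be the list from front to back. For $i\geq2$, consider the last placement into $B_i$ up to time $t$, and let $\lambda_i$ be its time. After that placement, $B_{i-1}$ passed $B_i$ by receiving an item $y_i$ that did not fit in $B_i$, exactly as in the claim. Let $R_i$ be the set of items in $B_i$ when $y_i$ arrived, and let $s(R_i)$ be their total size. We have
\begin{equation}\label{eq:rej}
s(y_i)+s(R_i)>1 \qquad\text{and}\qquad t-\mu<\lambda_i\leq a(y_i)\leq t .
\end{equation}
The items $y_i$ lie in different bins and so are distinct; likewise, the sets $R_i$ are disjoint. Call an index $i\geq2$ \emph{recent} if $a(y_i)>t-1$, and \emph{old} otherwise. If $p(t)$ indices are recent and $q(t)$ are old, then $k=1+p(t)+q(t)$. All integrals below are over the times at which some item is active.

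First, let $i$ be recent. Since lengths are at least 1, the item $y_i$ is active at time $t$, and each item of $R_i$ is active at time $t$ or at time $t-1$. Summing the size inequality in \eqref{eq:rej} over the recent indices gives
\[
p(t)<2\OPT_t+\OPT_{t-1}.
\]
This is also true when $p(t)=0$, because $\OPT_t\geq1$. Both sides are integers, so $1+p(t)\leq2\OPT_t+\OPT_{t-1}$, and therefore
\begin{equation}\label{eq:recent}
\int(1+p(t))\,dt\leq3\OPT(\sigma).
\end{equation}

Next, we count the old indices. For an item $x$, let $\lambda(x)$ be the time of the last placement into its bin during $[a(x),d(x))$, possibly that of $x$ itself. Define
\begin{align*}
I_1(x)&=[a(x)+1,\;a(x)+\mu),\\
I_2(x)&=[a(x)+1,\;d(x)),\\
I_3(x)&=[\lambda(x)+1,\;\lambda(x)+\mu).
\end{align*}
These intervals do not depend on $t$, and their lengths add up to $\ell(x)+2\mu-3$. Let $i$ be old, so that $t-\mu<\lambda_i\leq a(y_i)\leq t-1$. Then $t\in I_1(y_i)$. An item $x\in R_i$ satisfies $a(x)\leq\lambda_i<d(x)$. If $t<d(x)$, then $t\in I_2(x)$. Otherwise $\lambda(x)=\lambda_i$, because $B_i$ receives nothing during $(\lambda_i,t]$, and so $t\in I_3(x)$. Summing the size inequality in \eqref{eq:rej} over the old indices thus gives $q(t)\leq\sum_{j=1}^3\sum_{x:\,t\in I_j(x)}s(x)$. Hence
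\begin{equation}\label{eq:old}
\int q(t)\,dt\leq\sum_x s(x)\,(\ell(x)+2\mu-3)\leq\max\{2\mu-2,\;3-3/\mu\}\cdot\util(\sigma).
\end{equation}
The last step holds because $(\ell+2\mu-3)/\ell$ is monotone in $\ell$, so its maximum on $[1,\mu]$ is attained at an endpoint.

Adding \eqref{eq:recent} and \eqref{eq:old} and applying Proposition~\ref{pr:opt} proves the bound. Finally, the difference $(2\mu+1)-(6-3/\mu)=(\mu-1)(2\mu-3)/\mu$ is nonnegative for $\mu=1$ and for $\mu\geq3/2$. \qed
\end{proof}

\section{Concluding Remarks}

Move To Front is competitive for the same reason as the Any Fit algorithms of classic bin packing: once recently departed items are counted, no two open bins could be merged. For $\mu=1$ and $\mu\geq3/2$, Theorem~\ref{th:fine} and the lower bound of \cite{MAMR} place its competitive ratio between $2\mu$ and $2\mu+1$. For $1<\mu<3/2$, our bound exceeds the conjectured $2\mu+1$ by at most $5-2\sqrt6<0.11$. We leave open the conjecture in that range, as well as the exact ratio.

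\end{document}
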